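# Chaos and equilibria without replicas: comparing the stationary mean-field state with typical equilibria in a fully asymmetric quadratic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fournier, Pacco, Ros and Urbani found that typical equilibria fail to describe the chaotic attractor of a random non-reciprocal system. We give a short proof of this comparison for their confined quadratic model with fully asymmetric couplings. As in their work, the attractor is described by the stationary solution of the dynamical mean-field equations. We prove that the chaotic phases have exponentially many equilibria, all linearly unstable. On the sphere selected by the dynamics we determine their typical number, magnetization and overlap. In the ferromagnetic chaotic phase the last two are strictly smaller than their dynamical counterparts. The proof uses Gaussian computations at one and two points, with no replicas and no limiting spectral law.

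Chaos in large random networks [2] often comes with an exponential number of unstable equilibria, and one would like to know whether these determine the motion. Fournier, Pacco, Ros and Urbani [1] tested this in a solvable model. They compared Dynamical Mean-Field Theory (DMFT) with the quenched complexity of the equilibria and found that the two disagree. Their complexity comes from the replicated Kac–Rice method. That route inverts the covariance of $n$ replicas on an invariant subspace, factorizes $n$ correlated determinants and integrates against the elliptic law. It then assumes replica symmetry and continues to $n=0$. We know of no other derivation of the comparison.

Related work does not cover this problem. Average counts for non-gradient fields are obtained in [3–5], and a replica calculation for translation-invariant fields appears in [6]. Rigorous typical counts follow Subag's second moment method [7], extended to polynomial systems in [8] and to asymmetric spherical models of high degree in [9]. These proofs estimate products of correlated determinants, in models with no ferromagnetic term.

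Here we count equilibria through a collision probability. We put a weight on approximate equilibria and show that two independent samples are exponentially unlikely to be close. Almost every sample lies next to a true equilibrium, so there must be exponentially many of those. This lower bound involves no determinant, and it meets the first moment at the points that decide the comparison. The statements come first, and the Supplemental Material (SM) contains the proofs.

**The model.** We treat the confined model of [1] with fully asymmetric couplings ($\alpha=0$ in their notation). After dividing the variables by $\sqrt N$, it reads
$$\partial_t x=F(x):=T(x,x)-\lambda x+Jm\,e,\qquad x\in\mathbb R^N. \tag{1}$$
Here $e=N^{-1/2}(1,\dots,1)$, $m=x\cdot e$, $q=|x|^2$ and $\lambda=q-\gamma$. The symmetric bilinear map $T$ is centered Gaussian, with
$$\mathbb E\,T_i(x,y)T_j(x',y')=\frac{g^2\delta_{ij}}N\big[(x\cdot x')(y\cdot y')+(x\cdot y')(y\cdot x')\big]. \tag{2}$$
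The parameters $g,\gamma>0$ and $J\ge0$ are fixed. We label the shell $|x|^2=q$ by the increasing function
$$\kappa=\lambda/\sigma,\qquad \sigma=2g\sqrt q,$$
so that $\sqrt q=g\kappa+\sqrt{g^2\kappa^2+\gamma}$. "W.h.p." means with probability tending to one as $N\to\infty$.

**Dynamics ($\alpha=0$).** Like [1], we take the stationary DMFT equations as the description of the attractor. The effective process is $\partial_tx=-\lambda x+Jm+\eta$, where the noise has covariance $2g^2C^2$ and $C$ is the correlation function of $x$. A stationary state has $\lambda=C_0-\gamma>0$ and satisfies
$$(\lambda-J)m_\infty=0,\qquad (\lambda^2-\partial_\tau^2)C=2g^2C^2+J^2m_\infty^2, \tag{3}$$
with $C$ even, $C(0)=C_0$ and $C(\tau)\to C_\infty\le C_0$. Its mean squared force is $F_0^2=-C''(0)$.

We call the state *stable* if $\lambda\ge J$ and $\lambda^2\ge4g^2C_\infty$. The first condition prevents growth under $\partial_tm=(J-\lambda)m$. The second is the criterion that [1] applies to fixed points. The values of $\lambda$ at $\kappa=1/\sqrt3$ and $\kappa=1$ are
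$$J_{\rm PF}=\tfrac23g\big(g+\sqrt{3\gamma+g^2}\big),\qquad J_c=2g\big(g+\sqrt{\gamma+g^2}\big).$$

**Theorem 1.** *There is exactly one stable stationary state with $m_\infty\ge0$. It has $C_0=\gamma+\max(J,J_{\rm PF})$. Write $\kappa=\kappa(C_0)$. If $J<J_c$, then $1/3\le\kappa^2<1$ and*
$$C_\infty=\frac{3\kappa^2-1}2C_0,\qquad m_\infty^2=\frac{(3\kappa^2-1)(1+\kappa^2)}{8\kappa^2}C_0,\qquad F_0^2=\frac32g^2C_0^2(1-\kappa^2)^2. \tag{4}$$
*If $J\ge J_c$, then $C_\infty=C_0$, $m_\infty^2=(1-\frac1{2\kappa^2})C_0$ and $F_0=0$.*

These are the Paramagnetic Chaotic (PC, $J\le J_{\rm PF}$), Ferromagnetic Chaotic (FC, $J_{\rm PF}<J<J_c$) and Ferromagnetic Fixed Point ($J\ge J_c$) phases of [1].

**Topological complexity ($\alpha=0$).** Let $\mathcal N(B)$ be the number of zeros of $F$ with $(m,q)\in B$.

- We write $\Sigma(m,q)\ge S$ if $\mathcal N(B)\ge e^{N(S-\varepsilon)}$ w.h.p., for every $\varepsilon>0$ and every neighborhood $B$ of $(m,q)$.
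- We write $\Sigma(m,q)\le S$ if, for every $\varepsilon>0$, some neighborhood has $\mathcal N(B)\le e^{N(S+\varepsilon)}$ w.h.p.

Set $\mu=m^2/q$ and $A=2\kappa^2(1-\mu)$. The annealed expression is $\Sigma_A=W+\Theta$, where
$$W=\frac12\Big[1+\ln\frac{q-m^2}{2g^2q^2}-A-\frac{(\lambda-J)^2m^2}{2g^2q^2}\Big],\qquad
\Theta=\begin{cases}\ln\sigma+\frac{\kappa^2-1}2,&|\kappa|\le1,\\ \ln|\lambda|,&|\kappa|\ge1.\end{cases}$$
For $|\kappa|\le1$ this is
$$\Sigma_A=\tfrac12\big[\ln2-\kappa^2+\ln(1-\mu)+\beta\mu\big],\qquad \beta=\frac{J(2\lambda-J)}{2g^2q}\le2\kappa^2. \tag{5}$$
For $|\kappa|>1$ it is smaller than (5) by an amount independent of $m$. In each shell the maximum is attained only at $\mu=0$ if $\beta\le1$, and only at $\mu=1-1/\beta$ otherwise.

Let $q_0$ be the shell with $\kappa=\sqrt{\ln2}$, and put
$$j_\pm=\sqrt{\ln2}\pm\sqrt{\ln2-1/2},\qquad J_\Sigma=2g\sqrt{q_0}\,j_-,\qquad J_+=2g\sqrt{q_0}\,j_+.$$

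**Theorem 2.** *For the model (1):*

*(a) For compact $B\subset\{q>0\}$, $\mathbb E\mathcal N(B)\le\exp(N\max_B\Sigma_A+o(N))$. In particular $\Sigma\le\Sigma_A$.*

*(b) If $J<J_c$, then w.h.p. every equilibrium has a Jacobian eigenvalue with positive real part. If $J\ge J_c$, this holds outside any neighborhood of the points $(\pm m_\infty,C_0)$, at which $\Sigma_A=0$.*

*(c) If $\kappa^2<\ln2$, then $\Sigma(0,q)=\frac12(\ln2-\kappa^2)$.*

*(d) If $J\le J_\Sigma$, equilibria with $m=0$ dominate every shell of positive complexity. If $J_\Sigma<J<J_+$, there are $q$ and $m\neq0$ with $\Sigma(m,q)>\Sigma(0,q)>0$.*

The upper bounds hold in expectation. Hence each positive value of $\Sigma$ that we determine is also the limit of $N^{-1}\mathbb E\ln(1+\mathcal N(B))$, as $N\to\infty$ and then $B$ shrinks.

**Comparing dynamics and complexity ($\alpha=0$).** The main result is the following.

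**Theorem 3.** *Consider the model (1) with $J<J_c$, and the state of Theorem 1. With $\kappa=\kappa(C_0)$, define $m_{\rm typ}\ge0$ and $\tilde Q$ by*
$$m_{\rm typ}^2=\Big(1-\frac1{2\kappa^2}\Big)_+C_0,\qquad \tilde Q=(2\kappa^2-1)_+\,C_0.$$

*(a) Exponentially many equilibria have the dynamical parameters: $\Sigma(m_\infty,C_0)>0$.*

*(b) In the shell $q=C_0$, $\Sigma_A$ is maximal only at $\pm m_{\rm typ}$, and $\Sigma=\Sigma_A>0$ there.*

*(c) Let $\delta>0$ and let $B$ be a small enough neighborhood of $(m_{\rm typ},C_0)$. W.h.p. all but an exponentially small fraction of the pairs of equilibria in $B$ satisfy $|x\cdot x'-\tilde Q|\le\delta$.*

*(d) In the FC phase, $m_{\rm typ}<m_\infty$ and $\tilde Q<C_\infty$. In the PC phase, $\Sigma(0,C_0)=(3\ln2-1)/6$, which lies strictly between $0$ and $\Sigma(0,\gamma)=\frac12\ln2$. Finally, $J_\Sigma<J_{\rm PF}$.*

Part (b) confirms the expectation of [1] that the replica symmetric answer is exact at $q=C_0$. For $\kappa^2\ge1/2$, the formulas above give
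$$m_\infty^2-m_{\rm typ}^2=F_0^2/J^2,$$
so the gap in magnetization measures the speed of the chaotic motion.

**Conclusions.** For the confined model at $\alpha=0$, the comparison of [1] holds for all $g,\gamma>0$ and throughout both chaotic phases, with no assumption of replica symmetry. The argument bypasses the replica formula on ferromagnetic shells $q\ne C_0$ and does not prove it. We do not treat the spherical model, general covariances, $\alpha>0$ or Lyapunov exponents. Nor do we prove that the finite-$N$ dynamics approaches the stationary DMFT state.

# Supplemental Material

Section I solves the DMFT equations. Section II proves the upper bound and the instability. Section III gives the lower bound, and Sec. IV applies it to complete Theorems 2 and 3. The letter $K$ denotes constants independent of $N$. We often use that, by (2), the vectors $T(e_i,e_j)$ with $i\le j$ are independent isotropic Gaussians in any orthonormal basis.

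## I. Stationary solution of the DMFT equations

We use the energy argument of [1,2]. Letting $\tau\to\infty$ in (3) gives
$$\lambda^2C_\infty=2g^2C_\infty^2+J^2m_\infty^2. \tag{S1}$$
Put $\Delta=C-C_\infty$ and $\omega^2=\lambda^2-4g^2C_\infty$. Then $\Delta''=\omega^2\Delta-2g^2\Delta^2$, and so $\Delta'^2=\omega^2\Delta^2-\frac43g^2\Delta^3$.

Since $\Delta'(0)=0$, either $\Delta\equiv0$ or $\Delta(0)=3\omega^2/4g^2>0$. The second case is realized by $\Delta=\Delta(0)/\cosh^2(\omega\tau/2)$; see also [10]. Because $\lambda^2=4g^2\kappa^2C_0$, this case amounts to $C_\infty=(3\kappa^2-1)C_0/2$ with $\kappa<1$. It has $F_0^2=\frac23g^2\Delta(0)^2$.

If $m_\infty=0$, then (S1) and stability force $C_\infty=0$. Hence $\kappa^2=1/3$ and $\lambda=J_{\rm PF}$, and the state is stable exactly when $J\le J_{\rm PF}$.

If $m_\infty\ne0$, then $\lambda=J$ and $m_\infty^2=C_\infty-C_\infty^2/(2\kappa^2C_0)$. The non-constant solution exists exactly when $1/3<\kappa^2<1$, and the constant one is stable exactly when $\kappa\ge1$. This proves Theorem 1. ∎

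In the FC phase, (4) expands to $m_\infty^2=3J^2/32g^2+C_0/4-g^2C_0^2/2J^2$. The confined-model formula printed in the SM of [1] has a spurious factor $1/2$ in the first term.

## II. Annealed complexity and linear stability

A net argument on the sphere gives $|T(x,y)|\le K|x||y|$ for all $x,y$, w.h.p. On this event the nonzero equilibria lie in a fixed annulus $K^{-1}\le q\le K$, on which $\|DF\|\le R$ for a constant $R$. The origin is unstable, since $DF(0)=\gamma I+Jee^{\mathsf T}$.

We use the Kac–Rice formula in the following form [11]. Let $\Phi$ be a smooth Gaussian field from an open subset of $\mathbb R^d$ to $\mathbb R^d$, with each $\Phi(x)$ non-degenerate, and let $p_x$ be the density of $\Phi(x)$ at $0$. Then almost surely all zeros are non-degenerate, and for measurable $w\ge0$,
$$\mathbb E\sum_{\Phi(x)=0}w(x,D\Phi(x))=\int p_x\,\mathbb E\big[w\,|\det D\Phi(x)|\ \big|\ \Phi(x)=0\big]\,dx. \tag{S2}$$
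For $\Phi=F$,
$$p_x=\Big(\frac N{4\pi g^2q^2}\Big)^{N/2}\exp\Big(-\frac{N|\lambda x-Jme|^2}{4g^2q^2}\Big).$$
The volume element is $\frac12|S^{N-2}|(q-m^2)^{(N-3)/2}dm\,dq$. The product of the two has exponential rate $W$.

### A. The Jacobian at an equilibrium

**Lemma 1.** *Condition on $F(x)=0$ and let $M=DF(x)$. Uniformly on any fixed annulus,*
$$\mathbb E(\det M)^2\le e^{2N\Theta+o(N)}. \tag{S3}$$
*If moreover $|\kappa|\le1-\varepsilon$ for a fixed $\varepsilon>0$, then for all $D>0$,*
$$\mathbb E\big[|\det M|;\ |\det M|\le D\big]\le D^2e^{-N\Theta+o(N)}. \tag{S4}$$

*Proof.* Homogeneity of $T$ gives, at any point,
$$DF(x)x=2F(x)-(q+\gamma)x-Jme. \tag{S5}$$
Take an orthonormal basis with $e_1=x/|x|$ and $e\in{\rm span}(e_1,e_2)$. The column $Me_1$ is deterministic, lies in this plane, and has norm in $[\gamma,K]$. The other columns are $2T(x,e_j)-\lambda e_j+J(e\cdot e_j)e$, and the conditioning does not affect them.

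Rotating the first two rows gives $|\det M|=|Me_1||\det M'|$. Here $M'$ has size $n=N-1$, independent Gaussian entries of variance $\sigma^2/N$, and mean ${\rm diag}(O(1),-\lambda,\dots,-\lambda)$.

Expand $\det M'$ in the principal minors of its centered part, as is standard (see [5] for a general version). These minors are orthogonal in $L^2$, and one of size $l$ has second moment $l!(\sigma^2/N)^l$. Therefore
$$\mathbb E(\det M')^2\le K\sigma^{2N}\frac{(N-2)!}{N^{N-2}}\sum_{k\le N-2}\frac{(N\kappa^2)^k}{k!}.$$
The sum is at most $e^{N\kappa^2}$, and at most $\kappa^{2N}e^N$ when $|\kappa|\ge1$. This proves (S3).

Let $M''$ consist of the last $n-1$ columns of $M'$, and let $\mathcal V$ be the volume they span. Given $M''$, the ratio $\det M'/\mathcal V$ is Gaussian with variance $\sigma^2/N$. So the left side of (S4) is at most $K\sqrt N D^2\,\mathbb E\mathcal V^{-1}$.

By the polar formula for the volume of an ellipsoid, $\mathcal V^{-1}$ is the average of $|M''u|^{-(n-1)}$ over unit vectors $u$. The vector $M''u/\sigma$ is Gaussian in $\mathbb R^n$, with covariance $I/N$ and mean of norm $|\kappa|$. The spherical average of $e^{t\vartheta_1}$ in $\mathbb R^n$ is at most $e^{t^2/2n}$, so polar coordinates give
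$$\mathbb E\mathcal V^{-1}\le\sigma^{1-n}\Big(\frac N{2\pi}\Big)^{n/2}|S^{n-1}|\,e^{-N\kappa^2/2}\int_0^\infty e^{-Nt^2(1-\kappa^2N/n)/2}dt=e^{-N\Theta+o(N)}.\qquad∎$$

Theorem 2(a) follows from (S2), (S3) and the Cauchy–Schwarz inequality.

### B. Linear stability of the equilibria

The definition of $W$ gives
$$W+\ln|\lambda|=\tfrac12(1+\ln A-A)-\frac{(\lambda-J)^2m^2}{4g^2q^2}\le0. \tag{S6}$$
For $\kappa\ge1$ the left side is $\Sigma_A$. It then vanishes exactly when $A=1$ and $\lambda=J$, that is, at $(\pm m_\infty,C_0)$ with $J\ge J_c$. Remove a neighborhood of these points if they exist. By compactness there is $\varepsilon\in(0,\frac12)$ such that w.h.p. no remaining equilibrium has $\kappa\ge1-\varepsilon$.

Now let $\kappa\le1-\varepsilon$ and condition on $F(x)=0$. Fix $\eta>0$ and a real polynomial $P$. The matrix $M+\lambda I$ is a centered i.i.d. Gaussian matrix plus a perturbation of rank at most two, so $N^{-1}{\rm tr}P(M)\to P(-\lambda)$ in probability.

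On the convex set $\|M\|\le R$, this normalized trace is $K/\sqrt N$-Lipschitz in the Frobenius norm. Take $R$ large, extend the function with the same Lipschitz constant, and apply Gaussian concentration. The event that $\|M\|\le R$ and the trace deviates by more than $\eta$ has probability at most $e^{-N^2/K}$, so it is negligible in (S2).

Suppose that $M$ has no eigenvalue with positive real part. The choice $P(z)=z$ gives $\lambda\ge-\eta$. By Runge's theorem, choose a second $P$ within $\eta$ of $\ln(2\eta-z)$ on $\{{\rm Re}\,z\le\eta,\ |z|\le R\}$. Then
$$|\det M|\le|\det(2\eta I-M)|\le\big((|\lambda|+2\eta)e^{3\eta}\big)^N.$$
By (S2) and (S4), the expected number of such equilibria is at most
$$e^{o(N)}\sup\big[e^{W-\Theta}(|\lambda|+2\eta)^2e^{6\eta}\big]^N,$$
where the supremum is over $|\kappa|\le1-\varepsilon$. At $\eta=0$, (S6) bounds the bracket by $|\kappa|e^{(1-\kappa^2)/2}$, which is uniformly below one. Taking $\eta$ small proves Theorem 2(b). ∎

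## III. Quenched complexity: a lower bound

We work on a band around a suitably chosen point, an idea due to Bolthausen [12] and Subag [13]. Start with $U=\mathbb Re$. A fixed number of times, enlarge $U$ by one vector that depends only on the restriction of $T$ to $U\times U$. A *center* is a vector $c\in U$ that depends only on the final restriction. By rotational invariance, the coefficients of $T$ in the orthonormal basis built along the way keep their independent Gaussian law.

Given $\theta\in[0,1)$, $a\ne0$ and $b\ge0$, put $\xi(r)=\theta r+(1-\theta)r^2$ and
$$H(r,\zeta)=\frac12\ln\frac{1-r^2}{1-\zeta^2}+a^2\frac{\zeta(r-\zeta)}{1-\zeta^2},\qquad h(r)=H(r,\xi(r))+\frac{b^2r^2}{1+r^2}.$$
With $y_\pm=(1\pm r)/(1\pm\zeta)$ and $\varphi(y)=\frac12[\ln y-a^2(y-1)]$, we have
$$H=\varphi(y_+)+\varphi(y_-)=\frac{1-a^2}2\ln(y_+y_-)+\frac{a^2}2\sum_\pm(\ln y_\pm-y_\pm+1). \tag{S7}$$
At $\zeta=\xi(r)$ one has $y_-=1/(1+(1-\theta)r)$, so $h$ extends continuously to $r=1$. Our hypothesis is
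$$h(r)\le-\delta_0r^2\quad\text{on }(-1,1],\text{ for some }\delta_0>0. \tag{S8}$$
This condition is open in $(\theta,a,b)$. Indeed, $h(r)/r^2$ is jointly continuous, and $h\le\frac12\ln(1+r)+K$ locally uniformly in the parameters.

**Lemma 2.** *Fix $(m,q)$ with $0<|\kappa|<1$, and let $\lambda=q-\gamma$. Let $c$ be a center with $c\cdot e=m$, and put $v=T(c,c)-\lambda c+Jme$. Suppose that, in probability,*
$$|c|^2\to p\in(0,q),\qquad |v|^2\to2g^2(q-p)^2b^2.$$
*Set $s=(q+p)/2q$, $\theta=2-1/s$ and $a=\kappa/\sqrt s$. If (S8) holds, then*
$$\Sigma(m,q)\ge-h(1)=\tfrac12\big[\kappa^2-\ln s-\kappa^2/s-b^2\big]. \tag{S9}$$

The proof occupies the rest of this section.

### A. The equations on the band

Let $\hat v=v/|v|$, or $\hat v=e$ if $v=0$. Condition on the restriction of $T$ to $U\times U$ and on the linear form $\hat v\cdot T(c,\cdot)$. Let $V$ be the space of vectors in the kernel of this form that are orthogonal to $U$ and to $\hat v$. Its dimension is $n=N-O(1)$.

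For a unit vector $u\in V$, the point $x(u)=c+\sqrt d\,u$ with $d=q-|c|^2$ has parameters $(m,q)$, and
$$F(x(u))=v+2\sqrt d\,T(c,u)+d\,T(u,u)-\lambda\sqrt d\,u.$$
Project on $\hat v^\perp$ and on $\hat v$, and normalize the variances. The equation $F=0$ becomes
$$Y(u)=\sqrt N\,a\,u,\qquad X(u)=\sqrt N\,b,$$
where
$$Y(u)=\sqrt\theta\,Gu+\sqrt{1-\theta}\,Y_2(u)\in\hat v^\perp,\qquad X(u)=u\cdot G'u.$$
The matrices $G,G'$ have standard Gaussian entries. The components of $Y_2$ have covariance $r^2$, where $r=u\cdot u'$. All of these are independent, so the components of $Y$ have covariance $\xi(r)$.

The parameters $\theta,a,b$ now depend on $N$ and converge to the stated values. This is harmless because (S8) is open.

### B. A weight on approximate equilibria

The Mehler kernel on $\mathbb R^l$ is
$$\mathcal K_\zeta(z,z')=(1-\zeta^2)^{-l/2}\exp\frac{2\zeta\,z\cdot z'-\zeta^2(|z|^2+|z'|^2)}{2(1-\zeta^2)}.$$
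It is the density of two standard Gaussian vectors with correlation $\zeta$, relative to two independent ones. Take $1-\rho^2=e^{-\sqrt N}$ and $z=\sqrt Nau$, and define
$$\ell(u)=\mathcal K_\rho(Y(u),z)\,\mathcal K_\rho(X(u),\sqrt Nb),\qquad
\tilde\ell(u)=\mathcal K_{\rho\sqrt\theta}(Gu,z)\,e^{\rho\sqrt NbX(u)-\rho^2Nb^2/2}.$$
Both have mean one. Let $Z$ and $\tilde Z$ be their averages over the unit sphere of $V$.

The weight $\ell$ concentrates where $F$ is tiny. To bound $Z$ from below we compare it with the smoother $\tilde Z$, in the spirit of [15]. Correlations multiply when Mehler kernels are composed. Writing a prime for evaluation at $u'$, we get
$$\begin{aligned}
\mathbb E\,\ell\ell'&=\mathcal K_{\rho^2\xi(r)}(z,z')\,\mathcal K_{\rho^2r^2}(\sqrt Nb,\sqrt Nb),\\
\mathbb E\,\tilde\ell\tilde\ell'&=\mathcal K_{\rho^2\theta r}(z,z')\,e^{N\rho^2b^2r^2},\\
\mathbb E\,\ell\tilde\ell'&=\mathcal K_{\rho^2\theta r}(z,z')\,e^{N\rho^2b^2(r^2-\rho^2r^4/2)}.
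\end{aligned}$$
The overlap $r$ of two uniform unit vectors has density $\nu(r)\le K\sqrt N(1-r^2)^{(n-3)/2}$. Uniformly in $r$,
$$\nu(r)\,\mathbb E\,\ell\ell'\le e^{(n-3)h(r)+o(N)}. \tag{S10}$$
To see this, note that bounded powers of $1-\rho^2$ cost $e^{o(N)}$, and that replacing $\xi$ by $\rho^2\xi$ matters only near $r=1$. There it lowers $y_-$ from a value close to $s$. This lowers $\varphi(y_-)$, because $\varphi$ increases on $(0,1/a^2)$ and $a^2s=\kappa^2<1$.

For small $r$, all three expectations have the form $\exp[N(\Lambda+o(1)+O(|r|))r^2]$, with
$$\Lambda=\theta^2/2+a^2\theta(1-\theta)+b^2.$$
Condition (S8) gives $\Lambda<1/2$. The exponential rate of $\nu\,\mathbb E\tilde\ell\tilde\ell'$ is
$$H(r,\theta r)+b^2r^2=(\Lambda-\tfrac12)r^2+\sum_{k\ge2}\Big[a^2(1-\theta)\theta^{2k-1}-\frac{1-\theta^{2k}}{2k}\Big]r^{2k}.$$
Each bracket is negative, since $1-\theta^{2k}\ge k(1-\theta^2)\theta^{2k-2}$ and $\Lambda<1/2$.

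Thus only $r=O(N^{-1/2})$ contributes to the second moments. As $\sqrt Nr$ is asymptotically standard Gaussian, $\mathbb EZ^2$, $\mathbb EZ\tilde Z$ and $\mathbb E\tilde Z^2$ all tend to $(1-2\Lambda)^{-1/2}$. For a small $\delta_1>0$ we therefore have
$$\mathbb E(Z-\tilde Z)^2\to0,\qquad \mathbb E\,\Xi\le K,\quad\text{where }\ \Xi=\iint\tilde\ell\tilde\ell'e^{\delta_1Nr^2}. \tag{S11}$$

We next combine the second moment with Gaussian concentration, in a variant of an argument of Talagrand [14]. Let $\langle\cdot\rangle$ average over independent samples with density $\tilde\ell/\tilde Z$. The gradients of $\ln\tilde Z$ in $G$ and $G'$ are bounded multiples of $(\rho\sqrt\theta G-\sqrt Na)\langle uu^{\mathsf T}\rangle$ and $\sqrt N\langle uu^{\mathsf T}\rangle$. Hence
$$|\nabla\ln\tilde Z|^2\le K(N+\|G\|^2)\langle r^2\rangle.$$
On the event $\tilde Z>e^{-L}$, Jensen's inequality gives $\delta_1N\langle r^2\rangle\le\ln(\Xi/\tilde Z^2)\le\Xi+2L$. Also $\mathbb E[\|G\|^2;\|G\|>3\sqrt N]\to0$. The Gaussian Poincaré inequality ${\rm Var}f\le\mathbb E|\nabla f|^2$ then yields, for $L\ge2$,
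$${\rm Var}\,\max(\ln\tilde Z,-L)\le KL.$$
By the Paley–Zygmund inequality, $\mathbb P(\tilde Z\ge1/2)\ge1/K$. The variance bound thus forces $\mathbb P(\tilde Z\le e^{-L})\le K/L$. With (S11),
$$\mathbb P(Z\le e^{-L}/2)\le K/L+o(1). \tag{S12}$$

### C. From approximate to exact equilibria

Call $u$ *good* if an equilibrium lies within $e^{-\sqrt N/4}$ of $x=x(u)$. We show that $u$ is good w.h.p. under the tilted law $\ell(u)\,d\mathbb P$, uniformly in $u$.

Under this law $(Y(u),X(u))$ is Gaussian, with mean $\rho\sqrt N(au,b)$ and covariance $(1-\rho^2)I$. So $|F(x)|\le Ke^{-\sqrt N/2}$ w.h.p. The law of $T$ given $F(x)$ is unchanged, and w.h.p. the first two derivatives of $F$ near $x$ are polynomially bounded in $N$.

Apply $DF(x)$ to the basis formed by $x$, $c$ and an orthonormal basis $(e_j)$ of $\{c,u\}^\perp$.

- The first column has norm at least $1/K$, by (S5).
- The second contains $2\sqrt d\,T(c,u)$. Given $F(x)$, it keeps an isotropic Gaussian part on $\hat v^\perp$ with variance of order $1/N$. W.h.p. it is at distance at least $1/K$ from the line of the first column.
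- The others contain $2\sqrt d\,T(u,e_j)$. These vectors are isotropic Gaussians, independent of each other and of all the remaining terms.

Project the last $N-2$ columns orthogonally to the first two. Each is within $N^{-2}$ of the span of the others with probability $O(N^{-3/2})$. These distances are the reciprocal row norms of the inverse of the projected block. A union bound and block triangular inversion give $\|DF(x)^{-1}\|\le N^K$ w.h.p.

The Newton map $x'\mapsto x'-DF(x)^{-1}F(x')$ is then a contraction of the ball of radius $e^{-\sqrt N/4}$ about $x$. Hence $u$ is good.

### D. Counting by collisions

By Sec. III C, the points that are not good have expected total weight $o(1)$. By (S12), the good points have total weight at least $1/N$ w.h.p.

Assign each good point to a nearest equilibrium, and let $w_i$ be the weight that equilibrium $i$ receives. For large $N$, these equilibria have parameters in any given neighborhood $B$ of $(m,q)$. Two points assigned to the same one have $r\ge1-1/N$. Therefore
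$$N^{-2}\le\Big(\sum_iw_i\Big)^2\le\mathcal N(B)\sum_iw_i^2\le\mathcal N(B)\iint_{r\ge1-1/N}\ell\ell'.$$
By (S10), the last integral has expectation at most $e^{Nh(1)+o(N)}$. Markov's inequality proves Lemma 2. ∎

## IV. Analysis of the complexity, and comparison with the dynamics

### A. Paramagnetic equilibria

Let $0<\kappa^2<\ln2$ and take $c=me$ with $m\ne0$ small. Then $s=(1+\mu)/2$ and $|v|^2\to(\lambda-J)^2m^2+2g^2m^4$, so $b^2=(2\kappa^2-\beta)\mu+O(\mu^2)$. In the limit $\mu=0$,
$$h(r)=-\Big(\frac12-\frac{2\kappa^2}{\psi(r)}\Big)\ln(1+r^2),\qquad \psi(r)=\frac{(1+r)(1+r^2)\ln(1+r^2)}{r^3}.$$
For $r<0$ we have $\psi<0$. For $0<r\le1$, the bound $\ln(1+y)\ge2y/(2+y)$ gives
$$\frac{r\psi'}\psi\le\frac r{1+r}-\frac1{1+r^2}\le0,$$
so $\psi\ge\psi(1)=4\ln2$. Hence (S8) holds at $\mu=0$, and by openness for small $\mu$. Lemma 2 gives
$$\Sigma(m,q)\ge\tfrac12\big[\ln2-\kappa^2+(\beta-1)\mu\big]-O(\mu^2). \tag{S13}$$
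By definition, lower bounds on $\Sigma$ pass to limits in $(m,q)$. Letting $m\to0$, and $\kappa\to0$ where needed, we match (5). This proves Theorem 2(c).

### B. Onset of ferromagnetic equilibria

With $j=J/\sigma$ we have $\beta=2j(2\kappa-j)$. At $q_0$, therefore, $\beta>1$ exactly when $J_\Sigma<J<J_+$. In this range, (S13) gives $\Sigma(m,q)>\Sigma(0,q)>0$ for $q$ slightly below $q_0$ and small $m\neq0$.

Now let $J\le J_\Sigma$. In a shell with $\beta\le1$, $\Sigma_A$ is maximal only at $m=0$, and Theorem 2(c) attains this maximum whenever it is positive.

Since $\beta$ is non-decreasing in $q$, a shell with $\beta>1$ has $q>q_0$. It then has $j<j_-$, and so $\beta\le\beta_0:=2j_-(2\kappa-j_-)$. By (5),
$$2\max_m\Sigma_A\le\ln2-\kappa^2+\beta_0-1-\ln\beta_0.$$
The right side vanishes at $\kappa=\sqrt{\ln2}$. Beyond that point its derivative is less than $4j_--2\kappa<0$. Such shells are therefore empty w.h.p., which proves Theorem 2(d).

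The ratio $\sqrt q/\kappa$ decreases for $\kappa>0$. Comparing $\kappa=\sqrt{\ln2}$ with $\kappa=1/\sqrt3$ gives
$$J_\Sigma/J_{\rm PF}\le3j_-\sqrt{\ln2}=0.98\ldots<1.$$

### C. The shell selected by the dynamics

Let $q=C_0$. If $\kappa^2\le1/2$, then $\beta\le1$, and Theorem 3(b) follows from Theorem 2(c). In the PC phase $\kappa^2=1/3$, so $\Sigma(0,C_0)=(3\ln2-1)/6$. This also gives Theorem 3(a) in that phase.

In the FC phase $\lambda=J$. Choose $s>1/2$ with $\kappa^2\le s<(1+\kappa^2)/2$, and set
$$p=(2s-1)q,\qquad m^2=p-2g^2p^2/J^2. \tag{S14}$$
Since $0<p<J^2/4g^2$, the number $p$ is the smaller fixed point of $\chi(y)=m^2+2g^2y^2/J^2$. With $\Pi$ the projection on $e^\perp$, define centers by an iteration of the type used in [12]:
$$c_0=me,\qquad c_{k+1}=me+J^{-1}\Pi\,T(c_k,c_k).$$

The law of large numbers applies to the finitely many revealed vectors $T(e_i,e_j)$. For bounded $x,x'\in U$ it gives
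$$T(x,x)\cdot T(x',x')=2g^2(x\cdot x')^2+o(1),\qquad e\cdot T(x,x)=o(1).$$
Hence $c_{i+1}\cdot c_{k+1}=\chi(c_i\cdot c_k)+o(1)$, while $c_0\cdot c_k=m^2$. So $|c_k|^2$ and $c_k\cdot c_{k+1}$ both tend to $p_k=\chi^{\circ k}(m^2)$, and $p_k\uparrow p$.

For the center $c_k$ we have $v=J(c_{k+1}-c_k)+o(1)$. Thus $|v|^2\to J^2(p_{k+1}-p_k)$, which vanishes as $k\to\infty$.

The limiting parameters are $b=0$ and $a^2=\kappa^2/s\le1$. Because $|\xi(r)|\le|r|$, every term in the last form of (S7) is non-positive. The term in $y_-$ alone gives (S8). Applying Lemma 2 for large $k$ and letting $k\to\infty$, we obtain
$$\Sigma(m,q)\ge\tfrac12\big[\kappa^2-\ln s-\kappa^2/s\big]>0.$$
Positivity holds because the bracket decreases on $[\kappa^2,1]$ and vanishes at $s=1$. We use two values of $s$.

- For $s=(1+3\kappa^2)/4$, (S14) gives $p=C_\infty$ and $m^2=m_\infty^2$. This proves Theorem 3(a).
- For $s=\kappa^2>1/2$, it gives $p=\tilde Q$ and $m^2=m_{\rm typ}^2$. The bound equals $\frac12(\kappa^2-1-\ln\kappa^2)$, which is the maximum of (5) at $\beta=2\kappa^2$. This proves Theorem 3(b).

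For $1/3<\kappa^2<1$ we have $(2\kappa^2-1)_+<(3\kappa^2-1)/2$, so $\tilde Q<C_\infty$. In (S14), $m^2$ increases with $p$, so $m_{\rm typ}<m_\infty$. This completes Theorem 3(d).

### D. The overlap between typical equilibria

Evaluate $W$, $\Theta$ and $S=W+\Theta>0$ at $(m_{\rm typ},C_0)$. There $(\lambda-J)m=0$ and $A=\min(2\kappa^2,1)$. We choose $\eta$ small, then $\varepsilon$ small, and then the neighborhood $B$ small. By Theorem 3(b), w.h.p. $B$ contains at least $e^{2NS-o(N)}$ pairs.

By (S2) and (S3), the expected number of equilibria in $B$ with $|\det DF|>e^{N(\Theta+\varepsilon)}$ is at most $e^{N(S-\varepsilon/2)}$. We discard them. Apply (S2) to the field $(F(x),F(x'))$. In any set of non-collinear pairs, the expected number of remaining pairs is at most
$$e^{2N(\Theta+\varepsilon)}\iint p_{x,x'}\,dx\,dx'. \tag{S15}$$

*Separated pairs.* Suppose $|x\pm x'|\ge\eta$. At the center of $B$, put
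$$r=\frac{x\cdot x'-m^2}{q-m^2},\qquad \zeta=\frac{(x\cdot x')^2}{q^2}.$$
By the Mehler formula, the integral in (S15) has rate $2W+H(r,\zeta)$ at this overlap, with $a^2=A$. The variation over $B$ adds at most $\varepsilon$.

Either $A=1$, or $m=0$ and $\zeta=r^2$. In both cases (S7) gives $H\le0$, with equality only if $\zeta=r$. The roots of this quadratic equation are $x\cdot x'=q$, which is excluded here, and $x\cdot x'=\tilde Q$. For small $\varepsilon$, the separated pairs with $|x\cdot x'-\tilde Q|>\delta$ therefore have rate below $2S$.

*Degenerate pairs.* If $F(x)=0$, then
$$F(tx)=t(1-t)\big[(tq+\gamma)x+Jme\big].$$
This excludes distinct nearby collinear equilibria. Pairs with $|x+x'|<\eta$ could occur only when $m_{\rm typ}=0$. In that case $F(-x)$ is close to $2\lambda x$, and the Lipschitz bound on $F$ excludes them.

A pair with $0<|x-x'|<N^{-N}$ forces $|\det DF(x)|\le K^NN^{-N}$. By (S2), w.h.p. no such equilibrium exists. The pairs with $x=x'$ form an exponentially small fraction.

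*Close pairs.* It remains to treat $x'=x+t\omega$ with $|\omega|=1$ and $N^{-N}\le t\le\eta$. Let $\varrho$ be the norm of the component of $\omega$ orthogonal to $x$ and $e$. Given $F(x)=0$, the vector $F(x')/t$ is Gaussian with some mean $z$ and covariance $(\Gamma/N)I$. By (2),
$$\Gamma=(\sigma^2+O(\eta))\big(1-(\omega\cdot x)^2/q\big)\ge(\sigma^2-O(\eta))\varrho^2,\qquad |z|\ge(\lambda-O(\eta))\varrho.$$
Moreover $\Gamma+|z|^2\ge1/K$. For $\omega$ nearly parallel to $x$ this follows from (S5), and otherwise from the formula for $\Gamma$.

So $\Psi=\Gamma^{-1/2}e^{-|z|^2/2\Gamma}$ is bounded. Since $ye^{-\lambda^2y^2/2}$ increases up to $y=1/\lambda>1/\sigma$, we also have $\varrho\Psi\le\sigma^{-1}e^{-\kappa^2/2}+O(\eta)$. In polar coordinates, with $\omega_1,\omega_2$ the components in the plane of $x$ and $e$,
$$\int\frac{p_{x,x'}}{p_x}\,dx'\le\Big(\frac N{2\pi}\Big)^{N/2}|S^{N-3}|\int\frac{dt}t\int(\varrho\Psi)^{N-4}\Psi^4\,d\omega_1d\omega_2\le e^{N(-\Theta+O(\eta))+o(N)}.$$
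By (S15), close pairs have rate at most $S+O(\varepsilon+\eta)<2S$. Markov's inequality now proves Theorem 3(c). ∎
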